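# Marginal dependency graphs of atomic pseudo-independent models

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial pseudo-independent (PI) model is a discrete distribution whose variables are collectively dependent, although they split into marginally independent blocks. It is atomic if no proper subset of three or more variables is collectively dependent. We determine which graphs record the marginal dependencies of such a model, when the finite spaces of the variables may be chosen freely. They are exactly the disconnected hereditary clique-Helly graphs. This restriction does not follow from Shannon's inequalities. For strictly positive distributions the class is smaller: it consists of the disconnected graphs that contain no sun of any size, where the outer vertices of a sun may be joined arbitrarily. In the positive case we also classify the conditional independence structures. All restrictions other than disconnectedness disappear, even for positive distributions, once collectively dependent triples are allowed.

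## 1. Introduction

Pseudo-independent (PI) models were introduced to explain why a search that adds one link at a time can fail to learn a probabilistic network [2]. Their variables are collectively dependent, yet some of them are marginally independent, so the dependency is invisible to tests on pairs.

Lee and Xiang [1] singled out the atomic partial PI models, in which collective dependency occurs only in the whole domain, and bounded their number of parameters. They draw such a model by joining each marginally dependent pair with a solid line. We ask which graphs can be drawn in this way.

One might expect every disconnected graph to occur, since atomicity says nothing about pairs. This is false. Some patterns of pairwise dependency force a collectively dependent triple, whatever the strengths of the dependencies and the sizes of the spaces.

The analogous question for directed acyclic graphs was answered by Pearl and Wermuth [3] and by Textor, Idelberger and Liśkiewicz [4]. Boege, Petrović and Sturmfels [5] study models with prescribed marginal independencies, but place no condition on collective dependency. Chvátal, Matúš and Zwólš [6] characterize the patterns of conjunctive forks among events, a problem on triples of binary variables. Conditional independence is completely understood for four discrete variables [7,8]. To our knowledge, the question above has not been considered.

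We answer it in terms of the loose suns of Definition 6. A disconnected graph on at least three vertices is the marginal dependency graph of

- an atomic partial PI model if and only if it has no loose 3-sun (Theorem 11);
- a strictly positive atomic partial PI model if and only if it has no loose $k$-sun for any $k\ge3$ (Theorem 21);
- a strictly positive partial PI model whose collectively dependent proper subsets have at most three variables, always (Theorem 25).

The second result rests on a classification of the independence structures of positive atomic models (Theorem 20). Its main step builds a positive distribution from Markov chains that visit the same variable many times. The classification also shows that the composition hypothesis in the complexity theorem of [1] is automatic for positive models.

## 2. Background

Let $V$ be a finite set of variables, each with a finite space. Lower-case letters denote variables, and $A-xy$ abbreviates $A\setminus\{x,y\}$. A probabilistic domain model (PDM) is a joint distribution $P$ over $V$. It is *positive* if every configuration has positive probability.

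We write $I(A,B\mid C)$ for conditional independence. We freely use the semigraphoid rules, which say that $I(A,B\cup D\mid C)$ is equivalent to the conjunction of $I(A,B\mid C)$ and $I(A,D\mid B\cup C)$. By these rules, the statements $I(x,y\mid C)$ determine all others. The set of true statements is the *independence structure* of $P$.

The *product* of several PDMs over $V$ samples them independently and gives each variable the tuple of its values. A variable may be constant in a factor. Conditional mutual information adds over factors, so a statement holds in the product exactly when it holds in every factor.

**Definition 1 (Collectively dependent [1]).** A set $A$ with $|A|\ge2$ is collectively dependent if there are no nonempty $B\subsetneq A$ and $C\subsetneq A\setminus B$ with $P(B\mid A\setminus B)=P(B\mid C)$.

**Lemma 2 (Test by pairs).** *$A$ is not collectively dependent if and only if $I(x,y\mid A-xy)$ holds for some distinct $x,y\in A$.*

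**Proof.** Given such a pair, take $B=\{x\}$ and $C=A-xy$. Conversely, the equality in Definition 1 says $I(B,A\setminus(B\cup C)\mid C)$. Any $x\in B$ and $y\in A\setminus(B\cup C)$ then form such a pair. □

**Definition 3 (Atomic partial PI model [1]).** A PDM over $V$, with $|V|\ge3$, is a *partial PI model* if

- $V$ is collectively dependent, and
- $V$ has a partition into at least two blocks such that any choice of one variable per block is mutually independent.

It is *atomic* if no proper subset with at least three variables is collectively dependent.

The last condition is Definition 22 of [1]. Pairs must be exempted, as they are in the examples there, because every dependent pair satisfies Definition 1.

**Definition 4 (Marginal dependency graph and flat PDM).** The *marginal dependency graph* of a PDM, or simply its *graph*, joins $x$ and $y$ when they are dependent. A PDM is *flat* if no set of three or more variables, including $V$ itself, is collectively dependent.

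The next lemma reduces our question to flat PDMs.

**Lemma 5 (Reduction).** *Let $|V|\ge3$.*

*(a) An atomic partial PI model has a disconnected graph, and its marginal on each proper subset is flat.*

*(b) If $P$ has a disconnected graph, some partial PI model over $V$ has the same independencies as $P$ within every proper subset. It is positive if $P$ is positive, and atomic if $P$ is flat.*

**Proof.** Part (a) is immediate. For (b), take the product of $P$ with the distribution on bits
$$2^{-|V|}\Big(1+\tfrac12(-1)^{\sum_v r_v}\Big),\qquad r\in\{0,1\}^V.$$
In this factor every proper subset is mutually independent, and every statement $I(x,y\mid V-xy)$ fails. Use one connected component and its complement as the two blocks. □

**Remark.** Atomic models are also described informally in [1] as having no embedded PI submodel. That condition is weaker than Definition 3, and it allows every disconnected graph. Indeed, give each edge its own pair of dependent bits and apply Lemma 5(b). The collectively dependent proper subsets are then cliques, which have no marginally independent partition. We use Definition 3 throughout.

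We now turn to graphs. A clique is any set of pairwise adjacent vertices, and indices along cycles are taken modulo $k$.

**Definition 6 (Loose sun).** For $k\ge3$, a *loose $k$-sun* consists of a clique $\{v_1,\dots,v_k\}$ and further vertices $u_1,\dots,u_k$ such that $u_i$ is adjacent to $v_i$ and $v_{i+1}$ and to no other $v_j$. Edges among the $u_i$ are arbitrary.

By a theorem of Prisner [9], the graphs with no loose 3-sun are exactly the *hereditary clique-Helly* graphs. These are the graphs in which, for every induced subgraph, pairwise intersecting maximal cliques have a common vertex. By Farber [10], the chordal graphs with no loose sun are exactly the strongly chordal graphs. We use these two results only to name the classes.

**Definition 7 (Special cycle and nest point).** Let $\mathcal H$ be a family of sets. Distinct points $v_1,\dots,v_k$, with $k\ge3$, form a *special cycle* if for each $i$ some member of $\mathcal H$ meets $\{v_1,\dots,v_k\}$ in exactly $\{v_i,v_{i+1}\}$. A point $a\in S$ is a *nest point on $S$* if the sets $H\cap S$ with $a\in H\in\mathcal H$ form a chain.

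A nest point on $S$ lies on no special cycle contained in $S$. Brouwer and Kolen [11] proved that a finite nonempty set $S$ containing no special cycle has a nest point. We need the following known strengthening.

**Lemma 8 (Two nest points).** *If $|S|\ge2$ and $S$ contains no special cycle, then $S$ has at least two nest points.*

**Proof.** Let $a$ be a nest point. Take two copies of the family $\{H\cap S:H\in\mathcal H\}\cup\{S\}$ that share only the point $a$. A special cycle stays connected when $a$ is deleted, so it would lie in one copy. Hence the doubled family has no special cycle, and it has a nest point. This point is not $a$, since the two copies of $S$ are incomparable. It is a nest point in its own copy. □

## 3. Graphs of atomic partial PI models

Consider the space of real functions of the configuration that have mean zero, with the inner product of $L^2(P)$. Let $E_x$ be conditional expectation given $x$, which is an orthogonal projection on this space. The operator norm $\rho(x,y)=\|E_xE_y\|$ is the maximal correlation of $x$ and $y$.

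**Lemma 9 (Projections).** *Let $x,y,z$ be distinct variables.*

*(a) $x$ and $y$ are independent if and only if $E_xE_y=0$.*

*(b) $I(x,y\mid z)$ implies $E_xE_y=E_xE_zE_y$.*

*(c) If $P$ is positive, then $\rho(x,y)<1$.*

*(d) If $P$ is flat and $x,y$ are independent, then $I(x,y\mid z)$.*

**Proof.** Part (a) says that all functions of $x$ are uncorrelated with all functions of $y$. Under $I(x,y\mid z)$ we have $\langle f,g\rangle=\langle E_zf,E_zg\rangle$ for functions $f$ of $x$ and $g$ of $y$, which is (b).

If $\rho(x,y)=1$, some nonzero mean-zero function is fixed by both projections. It is then a function of $x$ alone and of $y$ alone. Positivity makes it constant, a contradiction. This proves (c).

For (d), Lemma 2 gives $I(x,y\mid z)$, $I(x,z\mid y)$ or $I(y,z\mid x)$. Together with the independence of $x$ and $y$, the second gives $I(x,\{y,z\}\mid\emptyset)$, and hence $I(x,y\mid z)$. The third is symmetric. □

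The following lemma is the source of all restrictions in this section. Its three cases are implications among four variables, so they fall within the classification in [7,8]. We give a direct proof.

**Lemma 10 (Common neighbours).** *Let $P$ be flat, let $ab$ be an edge of its graph, and suppose $I(a,b\mid c)$. Then $c$ is adjacent to $a$, to $b$, and to every common neighbour $u\ne c$ of $a$ and $b$.*

**Proof.** Since $E_aE_cE_b=E_aE_b\ne0$, the variable $c$ is adjacent to $a$ and $b$. Suppose $c$ is not adjacent to $u$. By Lemma 9(a), (b) and (d),
$$E_cE_aE_u=E_cE_u=0.$$
The triple $\{a,b,u\}$ satisfies one of three independencies.

If $I(b,u\mid a)$, then
$$E_bE_u=E_bE_aE_u=E_bE_cE_aE_u=0,$$
although $bu$ is an edge. The case $I(a,u\mid b)$ is symmetric.

If $I(a,b\mid u)$, then
$$(E_aE_b)^*(E_aE_b)=(E_bE_cE_a)(E_aE_uE_b)=E_b(E_cE_aE_u)E_b=0,$$
although $ab$ is an edge. □

We can now answer the question for arbitrary distributions.

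**Theorem 11 (Graphs of atomic partial PI models).** *A graph $G$ is the graph of a flat PDM if and only if it has no loose 3-sun. A graph on at least three vertices is the graph of an atomic partial PI model if and only if it is disconnected and has no loose 3-sun.*

**Proof.** Suppose the graph of a flat PDM has a loose 3-sun. By Lemma 2 and symmetry, we may assume $I(v_1,v_2\mid v_3)$. Then $u_1$ contradicts Lemma 10.

Conversely, let $G$ have no loose 3-sun. For each maximal clique $Q$, form a factor in which all variables of $Q$ equal one fair bit and the others are constant. In the product, $I(x,y\mid C)$ fails exactly when some maximal clique contains $x$ and $y$ and avoids $C$. In particular, the graph of the product is $G$.

Let $|A|\ge3$. If $A$ contains a non-adjacent pair $x,y$, then $I(x,y\mid A-xy)$. Otherwise $A$ contains a triangle. This triangle can be labelled $xyz$ so that $z$ is adjacent to every other common neighbour of $x$ and $y$, since otherwise three offending neighbours would complete a loose 3-sun. Every maximal clique through $x$ and $y$ then contains $z$, and again $I(x,y\mid A-xy)$. So the product is flat.

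The second statement follows from Lemma 5, because a loose sun lies in one connected component. □

The restriction in Theorem 11 cannot be detected by Shannon's inequalities. Recall that a polymatroid is a monotone submodular set function $h$ with $h(\emptyset)=0$. Put
$$\Delta_{xy}(A)=h(A-x)+h(A-y)-h(A-xy)-h(A).$$
When $h$ is entropy, $A$ is collectively dependent exactly when $\Delta_{xy}(A)>0$ for all distinct $x,y\in A$.

**Proposition 12 (Polymatroids allow every pattern).** *Let $\mathcal F$ be any family of subsets of $V$ of size at least two. There is a polymatroid for which $\min_{x\ne y\in A}\Delta_{xy}(A)$ equals $1$ for $A\in\mathcal F$, and equals $0$ for all other $A$ with $|A|\ge2$.*

**Proof.** Set $h=0$ on sets of size at most one. Define $h(A)$ recursively as the minimum of $h(A-x)+h(A-y)-h(A-xy)$ over pairs in $A$, decreased by $1$ if $A\in\mathcal F$. All $\Delta_{xy}(A)$ are nonnegative, so $h$ is submodular. Adding a large multiple of $|A|$ makes $h$ monotone and changes no $\Delta_{xy}(A)$. □

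Take $\mathcal F$ to be the edge set of a 3-sun. Then Theorem 11 follows neither from Shannon's inequalities nor from the semigraphoid rules, which every polymatroid obeys.

## 4. Graphs of positive atomic partial PI models

The construction in Theorem 11 copies bits exactly, so its joint table generally contains zeros. We show that this cannot always be avoided. The independencies of positive flat PDMs turn out to be described by the following object.

**Definition 13 (Middle system).** A *middle system* on a graph selects one vertex of each triangle, called its *middle*, subject to two conditions.

- **(M1)** If $c$ is the middle of $abc$, then $c$ is adjacent to every other common neighbour of $a$ and $b$.
- **(M2)** Every clique $K$ with $|K|\ge2$ has two vertices that are not the middle of any triangle in $K$. These are called *ends* of $K$.

For an edge $ab$, let $M(ab)$ be the set of vertices $c$ such that $abc$ is a triangle with middle $c$. Put $J(ab)=M(ab)\cup\{a,b\}$. A clique $S$ is *convex* if $J(xy)\subseteq S$ for all distinct $x,y\in S$.

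**Lemma 14 (Intervals).**

*(a) A clique $K$ with $|K|\ge2$ has exactly two ends $a,b$, and $K\subseteq J(ab)$. An end of $K$ is an end of every subclique of size at least two that contains it.*

*(b) For every edge $ab$, the set $J(ab)$ is a convex clique with ends $a,b$.*

**Proof.** If $a,b$ are ends of $K$, then each other $c\in K$ must be the middle of $abc$. This gives the first sentence of (a), and the second is immediate.

By (M1), $J(ab)$ is a clique. All its vertices except $a$ and $b$ are middles within it, so its ends are $a,b$. Let $x,y\in J(ab)$ and $z\in M(xy)$. By (M1), $J(ab)\cup\{z\}$ is a clique. Again all its vertices except $a$ and $b$ are middles within it. By (a), $z\in J(ab)$. □

We first determine which graphs carry a middle system. The proof enlarges a family without special cycles until it is maximal. Related ideas appear in the theory of totally balanced hypergraphs [12] and in the correspondence between strongly chordal graphs and vines [13]. Here the graph need not be chordal.

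**Lemma 15 (Existence of middle systems).** *A graph has a middle system if and only if it has no loose sun.*

**Proof.** Suppose a graph has both a middle system and a loose $k$-sun. We may assume that $v_1$ is an end of $\{v_1,\dots,v_k\}$ and, by symmetry, that $v_2$ is the middle of $v_kv_1v_2$. Then (M1) makes $v_2$ adjacent to $u_k$, a contradiction.

Now let $G$ have no loose sun. Call a family of cliques *admissible* if none of its special cycles has a clique as its vertex set.

*Step 1: the family of maximal cliques is admissible.* Let $K$ be a nonempty clique. The family of closed neighbourhoods $N[u]$ has no special cycle in $K$, since such a cycle gives a loose sun. So this family has a nest point $a$ on $K$.

A maximal clique $Q$ is the intersection of the sets $N[u]$ with $u\in Q$. If $a\in Q$, then $Q\cap K$ therefore belongs to the chain at $a$. Hence $a$ is also a nest point on $K$ for the maximal cliques. So $K$ is not the vertex set of a special cycle.

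*Step 2.* Let $\mathcal H$ be an inclusion-maximal admissible family containing all maximal cliques. We claim that if $S\in\mathcal H$, $|S|\ge2$, and $a$ is a nest point of $\mathcal H$ on $S$, then $S-a\in\mathcal H$.

Otherwise adding $S-a$ creates a special cycle on a clique $\{v_1,\dots,v_k\}$. We may assume that $S-a$ meets it in $\{v_1,v_2\}$ and that the other $k-1$ sets belong to $\mathcal H$. There are three cases.

- If $a$ is not on the cycle, then $S$ can replace $S-a$, contrary to admissibility.
- If $a$ is on the cycle and $k=3$, then the cycle lies in $S$. The two sets through $a$ show that $a$ is not a nest point.
- If $a=v_j$ and $k\ge4$, then one of the arcs $v_2,\dots,v_j$ and $v_j,\dots,v_k,v_1$ has at least three vertices. The set $S$ meets this arc only in its two extremities, so it closes a special cycle of $\mathcal H$ on a clique.

Each case is impossible, which proves the claim.

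*Step 3.* Let $K$ be a clique with $|K|\ge2$, and let $S$ be a minimal member of $\mathcal H$ containing $K$. By Lemma 8, there are two nest points $a,b$ on $S$. By Step 2 and minimality, both lie in $K$. Thus
$$K-a\ \text{ and }\ K-b\ \text{ are intersections of $K$ with members of }\mathcal H. \tag{1}$$

Declare $z$ to be the middle of a triangle $xyz$ if every member of $\mathcal H$ containing $x$ and $y$ also contains $z$. Each triangle has at least one middle by admissibility, and at most one by (1). Condition (M2) also follows from (1). Finally, a common neighbour of $x$ and $y$ lies with them in a maximal clique. That clique contains $z$, which gives (M1). □

We next show that every positive flat PDM has a middle system. For positive $P$, define the function
$$L_A=\frac{P(A)}{\prod_{v\in A}P(v)}.$$

Part (b) of the next lemma excludes an analogue of Menger's four-point metric space, in which every triple is collinear but the whole space is not [14]. Its proof uses a normalization argument of the kind found in proofs of conditional information inequalities [15].

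**Lemma 16 (Triangles and quadruples).** *Let $P$ be positive and flat.*

*(a) Each triangle of its graph has exactly one vertex $c$ given which the other two vertices $a,b$ are independent. Moreover, $\rho(a,b)<\min\{\rho(a,c),\rho(c,b)\}$.*

*(b) No clique $\{a,b,x,y\}$ satisfies all of $I(a,b\mid x)$, $I(a,b\mid y)$, $I(x,y\mid a)$ and $I(x,y\mid b)$.*

**Proof.** (a) Such a vertex exists by Lemma 2. By Lemma 9, $\rho(a,b)\le\rho(a,c)\rho(c,b)$, and both factors lie strictly between $0$ and $1$. So $c$ is opposite the strictly weakest edge, and is unique.

(b) Suppose the four statements hold. Some pair in the clique is independent given the other two variables.

If $I(a,x\mid\{b,y\})$, then $I(a,b\mid y)$ gives $I(a,x\mid y)$. Together with $I(x,y\mid a)$, this contradicts (a). By the symmetry of the hypotheses, we may therefore assume $I(a,b\mid\{x,y\})$. Then
$$L_{abxy}=\frac{L_{axy}L_{bxy}}{L_{xy}}=\frac{L_{ax}L_{bx}\,L_{ay}L_{by}}{L_{xy}}.$$

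Summing over values, $I(a,b\mid x)$ gives $\sum_xP(x)L_{ax}L_{bx}=L_{ab}$, and likewise for $y$. Hence
$$\mathbb E[L_{xy}\mid a,b]=\frac1{L_{ab}}\sum_{x,y}P(x)P(y)\,L_{abxy}L_{xy}=L_{ab}.$$
Jensen's inequality now gives $\mathbb E[1/L_{xy}\mid a,b]\ge1/L_{ab}$.

By positivity, $\mathbb E[1/L_{xy}]=\sum_{x,y}P(x)P(y)=1$, and similarly $\mathbb E[1/L_{ab}]=1$. So equality holds in Jensen's inequality for every value of $(a,b)$. Strict convexity and positivity force $L_{xy}=L_{ab}$ at every configuration. Thus $L_{xy}$ is constant, so $x$ and $y$ are independent, a contradiction. □

**Lemma 17 (The middle system of a PDM).** *For a positive flat PDM, the vertices selected in Lemma 16(a) form a middle system on its graph.*

**Proof.** Condition (M1) is Lemma 10. For (M2), choose an edge $ab$ of $K$ that minimizes $\rho$. By Lemma 16(a), each other $c\in K$ is the middle of $abc$.

Suppose $a$ is the middle of a triangle $axy$ in $K$. Then $b\notin\{x,y\}$. By Lemma 16(b), $b$ is not the middle of $bxy$, so we may assume that $y$ is. Using in turn the middles of $bxy$, $axy$, $aby$ and $abx$, we get
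$$E_xE_b=E_xE_yE_b=E_xE_aE_yE_b=E_xE_aE_b=E_xE_aE_xE_b.$$
Hence $\rho(x,b)\le\rho(x,a)\rho(x,b)$. Since $\rho(x,a)<1$, this gives $\rho(x,b)=0$, a contradiction. So $a$ is an end of $K$, and by symmetry so is $b$. □

For $A\subseteq V$, let $\Gamma(A)$ be the graph on $A$ formed by those edges $xy$ for which $M(xy)\cap A=\emptyset$. It has no triangle. The next lemma shows that the usual product formula for a tree holds on $\Gamma(A)$, even when $\Gamma(A)$ has cycles.

**Lemma 18 (Factorization).** *For a positive flat PDM and every $A\subseteq V$,*
$$L_A=\prod_{xy\in\Gamma(A)}L_{xy}. \tag{2}$$

**Proof.** Write $R_A$ for the right side, and use induction on $|A|$. For $|A|\le3$, the formula follows from Lemmas 9(d) and 16(a). Let $|A|\ge4$.

For any pair $i,j\in A$ that is not an edge of $\Gamma(A)$, we claim that
$$R_A\,R_{A-ij}=R_{A-i}\,R_{A-j}. \tag{3}$$
The factor $L_{xy}$ occurs in $R_B$ exactly when $J(xy)\cap B=\{x,y\}$. If $J(xy)$ omits $i$ or $j$, this factor occurs equally often on the two sides of (3).

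Suppose instead that $J(xy)$ contains both $i$ and $j$. Then they are adjacent, so there is some $z\in M(ij)\cap A$. By Lemma 14(b), $z$ belongs to $J(xy)$ and is not an end of it. Thus $z\in M(xy)\cap(A-ij)$, and $L_{xy}$ occurs in none of the four products. This proves (3).

By (3) and induction,
$$Q:=R_A\prod_{v\in A}P(v)=\frac{P(A-i)\,P(A-j)}{P(A-ij)}.$$
So $Q$ is a positive distribution that agrees with $P$ on $A-i$ and on $A-j$. A triangle-free graph on at least four vertices has at least two non-edges. Applying the argument to two of them shows that $Q$ agrees with $P$ on every pair of variables.

By flatness, $L_A=L_{A-s}L_{A-t}/L_{A-st}$ for some $s,t\in A$. By induction, $\log(P(A)/Q)$ is therefore a sum of functions of at most two variables. It has the same mean under $P$ and under $Q$, so
$$\sum\big(P(A)-Q\big)\log\frac{P(A)}{Q}=0.$$
Every term is nonnegative. Hence $P(A)=Q$. □

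It remains to realize an arbitrary middle system. Call a word whose letters lie in a clique *screened* if, between any occurrence of a letter $x$ and any occurrence of a different letter $y$, every member of $M(xy)$ occurs.

**Lemma 19 (Screened words).** *In any middle system, every edge $ab$ has a screened word $W(ab)$ whose letters are exactly those of $J(ab)$. The word begins with $a$, ends with $b$, and contains each of $a$ and $b$ only once.*

**Proof.** Put $S=J(ab)$ and $D=M(ab)$, and use induction on $|S|$. If $D=\emptyset$, take the word $ab$.

Otherwise we use two consequences of Lemma 14. Deleting an end of a convex clique leaves a convex clique. Also, a convex clique with ends $x,y$ equals $J(xy)$. Hence
$$S-b=J(as),\qquad S-a=J(tb)$$
for some $s,t\in D$. If $|D|\ge2$, each of $s,t$ is an end of $D$. If $s\ne t$, then $D=J(st)$.

Concatenate the pieces $W(as)$, $W(st)$ and $W(tb)$, identifying the last letter of each piece with the first letter of the next. Omit the middle piece if $s=t$. Only the screening property needs proof.

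Take an occurrence of $x$ and a later occurrence of $y\ne x$. If they lie in a common piece, we are done. Otherwise there are three cases.

- Suppose $x=a$. The stretch from $x$ to $y$ includes $W(as)$, and so contains all of $S-b\supseteq M(ay)$. The case $y=b$ is symmetric.
- Suppose $x,y\in D$, $s\ne t$, and the occurrences lie in the first and third pieces. The stretch includes $W(st)$, and so contains all of $D\supseteq M(xy)$.
- Suppose $x,y\in D$ and the occurrences lie in consecutive pieces, which meet at a letter $r\in\{s,t\}$. This letter occurs only once in each of the two pieces, so $r\ne x,y$. The stretch contains all of $J(xr)$ and $J(ry)$. As $r$ is an end of $D$, it is not the middle of $xyr$. So $y\in J(xr)$ or $x\in J(ry)$. By convexity, $J(xy)$ is contained in one of these two sets. □

For example, consider four pairwise adjacent vertices $1,2,3,4$. Let $1$ be the middle of every triangle containing it, and let $2$ be the middle of $234$. Then $W(34)=3\,1\,2\,1\,4$. No word without repeated letters would work here.

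We can now classify the independence structures.

**Theorem 20 (Independence structures in the positive case).** *Given a graph with a middle system, consider the rule*
$$I(x,y\mid C)\iff xy\text{ is not an edge, or }C\cap M(xy)\ne\emptyset. \tag{4}$$

*(a) Every positive flat PDM satisfies (4) for a unique middle system on its graph.*

*(b) Every graph with a middle system arises in this way from a positive flat PDM on suitable finite spaces.*

*(c) For $|V|\ge3$, the independence structures of positive atomic partial PI models over $V$ correspond bijectively to the disconnected graphs on $V$ equipped with a middle system. Rule (4) applies when $C\ne V-xy$, and every statement $I(x,y\mid V-xy)$ fails.*

**Proof.** (a) Take the middle system of Lemma 17, and apply (2) to $A=C\cup\{x,y\}$. If $xy\notin\Gamma(A)$, no factor involves both $x$ and $y$, so $I(x,y\mid C)$.

Suppose that $xy\in\Gamma(A)$ and $I(x,y\mid C)$. Fixing a value of $C$ and using positivity, we find that $L_{xy}$ is a function of $x$ times a function of $y$. Then $x$ and $y$ are independent, a contradiction. Uniqueness follows from the case $|C|=1$ of (4).

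(b) For each edge $ab$, form a factor as follows. Run a binary Markov chain along the positions of $W(ab)$, starting from a fair bit and flipping with probability $1/3$ at each step. Give each variable the bits at the positions carrying its letter. Add one more factor consisting of an independent fair bit for each variable. The product is positive.

If $xy$ is not an edge, no word contains both letters. If $C$ meets $M(xy)$, then in every word the positions of $C$ separate those of $x$ from those of $y$. In both cases $I(x,y\mid C)$ holds in every factor.

If $xy$ is an edge and $C$ avoids $M(xy)$, consider the factor of $xy$. There $C$ is constant, while $x$ and $y$ are two bits whose correlation is a power of $1/3$. So $I(x,y\mid C)$ fails, and (4) is proved.

Every set of at least three variables contains a non-edge or a triangle. By (4) and Lemma 2, the PDM is flat.

(c) Given such a model, Lemmas 5(a) and 17 give a middle system on each connected component, and hence on the whole graph. Part (a), applied to the marginal on $C\cup\{x,y\}$, gives (4) whenever this set is proper. The converse follows from (b) and Lemma 5(b). The graph and the middles can be read from (4), so the correspondence is bijective. □

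Combining Theorem 20 with Lemma 15 gives the main result of this section.

**Theorem 21 (Graphs of positive atomic partial PI models).** *A graph is the graph of a positive flat PDM if and only if it has no loose $k$-sun for any $k\ge3$. A graph on at least three vertices is the graph of a positive atomic partial PI model if and only if it is disconnected and has no such sun.*

In particular, a disconnected chordal graph on at least three vertices occurs for a positive atomic model exactly when it is strongly chordal.

**Example 22 (A graph that forces zeros).** Take a loose 4-sun with no edges among $u_1,\dots,u_4$, and add an isolated ninth vertex. This graph has no loose 3-sun. Indeed, each triangle contains an edge incident with some $u_i$, or one of the edges $v_1v_3$ and $v_2v_4$, and the common neighbours of any such edge form a clique. By Theorem 11, it is the graph of an atomic partial PI model. By Theorem 21, the joint table of every such model has a zero entry, however large the spaces are.

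The complexity bound in [1, Theorem 35] assumes that *composition* holds in every proper subset. This is the rule that $I(A,B\mid C)$ and $I(A,D\mid C)$ imply $I(A,B\cup D\mid C)$.

**Corollary 23 (Composition).** *A positive atomic partial PI model satisfies composition in every proper subset.*

**Proof.** Within a proper subset, (4) shows that $I(x,y\mid C)$ is preserved when $C$ is enlarged. By the semigraphoid rules, $I(A,B\mid C)$ is then equivalent to $I(x,y\mid C)$ for all $x\in A$ and $y\in B$. Composition follows. □

When all pairs are dependent, the structures can be counted.

**Corollary 24 (Number of structures).** *Positive flat PDMs on $n\ge2$ labelled, pairwise dependent variables have exactly*
$$\frac{n!}{2}\,2^{(n-2)(n-3)/2}$$
*independence structures.*

**Proof.** By Theorem 20, we must count the middle systems on a complete graph, where (M1) is vacuous. Let their number be $N_n$.

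A system on $S$ with ends $a,b$ amounts to a system on $S-b$ in which $a$ is never a middle and a system on $S-a$ in which $b$ is never a middle, agreeing on $S-ab$. Indeed, each remaining triangle $abc$ must have middle $c$. With this choice, $a$ and $b$ are never middles, so (M2) holds for the cliques containing both.

Given a system on $m\ge1$ vertices, let us count its extensions by a new vertex $a$ that is an end. For $m=1$ there is one. For $m\ge2$, the other end $b$ is either of the two old ends, and it remains to extend the system without $b$ by $a$. By induction there are $2^{m-1}$ extensions.

Hence $N_n=\binom n2\,4^{\,n-3}N_{n-2}$ for $n\ge3$, with $N_1=N_2=1$. The stated formula solves this recurrence. □

This is also the number of regular vines on $n$ variables [16]. Only $n!/2$ of these structures are those of a Markov chain through all the variables.

## 5. Graphs of non-atomic partial PI models

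One might expect further forbidden graphs when collective dependency is allowed in small subsets but not in large ones. There are none. The proof uses additive secret sharing to hide a separating variable in each pair of variables.

**Theorem 25 (Triples suffice).** *Every graph is the graph of a positive PDM in which no set of four or more variables is collectively dependent. Every disconnected graph on at least three vertices is the graph of a positive partial PI model whose collectively dependent proper subsets have at most three variables.*

**Proof.** By Lemma 5(b), it suffices to prove the first statement. Start with a positive PDM that has rational probabilities and the given graph. For instance, give each variable a private fair bit, and give each edge a pair of fair bits that disagree with probability $1/3$. If $|V|\le3$, we are done.

Otherwise perform the following operation once for each pair $\{c,d\}\subseteq V$, in any order.

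Put $U=V-cd$. For each configuration $w$ of $(c,d)$, let $\mu_w$ be the conditional distribution of $U$. Let $T_\varepsilon$ be the channel that, independently for each variable of $U$, replaces its value by a uniform one with probability $\varepsilon$. As a linear map, $T_\varepsilon$ preserves total mass and tends to the identity as $\varepsilon\to0$. So, for a small rational $\varepsilon>0$, all the vectors $\nu_w=T_\varepsilon^{-1}\mu_w$ are positive rational distributions.

Let $N$ be a common denominator of their entries. Choose maps $g_w$ from $\mathbb Z_N$ to configurations of $U$ that carry the uniform distribution to $\nu_w$. Define a new PDM in three steps:

1. Draw $w$ from its old distribution.
2. Independently draw uniform $r_c,r_d\in\mathbb Z_N$, and append $r_c$ to $c$ and $r_d$ to $d$.
3. Obtain $U$ by passing $g_w(r_c+r_d)$ through $T_\varepsilon$.

The new PDM is positive and rational, and it has two further properties.

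First, $r_c+r_d$ is uniform and independent of $(w,r_c)$. So the old variables retain their joint distribution, and $r_c$ is independent of them jointly. The same holds for $r_d$. Thus independencies within any set that omits $c$ or $d$ are unchanged. By step 2, the new $c$ and $d$ are independent exactly when the old ones were. In particular, the graph is unchanged.

Second, given the new $c$ and $d$, the variables of $U$ are mutually independent. So no set of at least four variables containing $c$ and $d$ is collectively dependent.

Now let $|A|\ge4$, and consider the last operation whose pair lies in $A$. After it, $A$ is not collectively dependent, by the second property. Later operations preserve this, by the first. □

## 6. Conclusion

Atomicity constrains the pairwise dependencies of a partial PI model, although its definition mentions only larger sets. Among disconnected graphs, the obstructions are exactly the loose 3-suns for arbitrary distributions, and exactly the loose suns of all sizes for positive ones. Allowing collectively dependent triples removes every obstruction.

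The negative results hold for all cardinalities and depend only on which pairs are dependent. If the graph of any PDM contains a loose 3-sun, then some triple among those six variables is collectively dependent. If the PDM is positive and its graph contains any loose sun, then some set of at least three of the sun's variables is collectively dependent.

Our constructions may use large spaces, and we have not determined which graphs occur for prescribed cardinalities. We have also classified the independence structures only in the positive case. Both problems are left for future work.
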